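\documentclass[12pt, a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}

\newcommand\R{\mathbb{R}}
\newcommand\F{\mathcal{F}}
\newcommand\BUC{\mathrm{BUC}}
\newcommand\scal[2]{\langle #1,#2\rangle}
\let\eps\varepsilon

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}

\title{A short proof of the Carlier-Tahraoui theorem on
Hamilton-Jacobi-Bellman equations with memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider the discounted optimal control of the equation with memory
\[\dot{y}(t)=F\left(y(t),u(t), \int_0^{+\infty} A(s) y(t-s) ds\right),
\quad y(0)=x, \; y(-s)=z(s),\]
with a compact control set, Lipschitz dynamics and a bounded Lipschitz running
cost. For kernels $A\in H^1\cap L^1$, G.~Carlier and R.~Tahraoui proved that
the value function is the unique viscosity solution of
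\[\lambda v(x,z)+H(x,z,\nabla_x v(x,z))+\scal{D_z v(x,z)}{\dot{z}}=0\]
among bounded, weakly sequentially continuous functions on $\R^d\times L^2$
which are uniformly continuous for an auxiliary weak norm. We give a short and
self-contained proof. The comparison principle comes from one explicit
estimate, for a logarithmic test-function built from a finite-rank projection.
The auxiliary norm plays no role in it: uniqueness holds for every $A\in L^2$,
among all bounded and weakly sequentially continuous solutions.
\end{abstract}

\section{Introduction}

When a controlled system reacts to a weighted average of its past, as in many
models of growth or advertising, dynamic programming has to treat the whole
past as a state variable. The present article deals with the state equation
\begin{equation}\label{state}
\begin{split}
&\dot{y}(t)=F\left(y(t),u(t), \int_0^{+\infty} A(s) y(t-s) ds\right),\quad t>0,\\
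&y(0)=x, \qquad y(-s)=z(s), \quad s>0,
\end{split}
\end{equation}
whose initial datum $\alpha=(x,z)$ lies in $E:=\R^d\times L^2(\R_+,\R^d)$.
Writing $y_{\alpha,u}$ for its solution and $V$ for the set of admissible
controls, we are interested in the value function
\begin{equation}\label{defv}
v(\alpha):=\inf_{u\in V} J(\alpha,u), \qquad
J(\alpha,u):=\int_0^{+\infty} e^{-\lambda s} L(y_{\alpha,u}(s), u(s))ds.
\end{equation}
The corresponding Hamilton-Jacobi-Bellman equation is
\begin{equation}\label{hjb}
\lambda v(\alpha)+H(\alpha,\nabla_x v(\alpha))+\scal{D_z v(\alpha)}{\dot{z}}=0
\quad \mbox{ if } z\in H^1,\; z(0)=x.
\end{equation}
For Lipschitz data, a bounded cost, a compact control set and
$A\in H^1\cap L^1$, G.~Carlier and R.~Tahraoui \cite[Theorem 2]{ct} proved that
$v$ is the unique viscosity solution of \eqref{hjb} which is bounded, weakly
sequentially continuous, and uniformly continuous for a certain weak norm
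$\Vert\cdot\Vert_B$ (recalled in paragraph \ref{charac}).

\smallskip

The difficulty lies in the unbounded term $\dot z$, which prevents one from
simply doubling the variables with the $L^2$ distance. Following M.~Crandall
and P.-L.~Lions \cite{cl4,cl5}, the proof in \cite{ct} constructs an operator
$B$ by solving a second-order boundary value problem. It then checks a
positivity condition for $B$, shows that $H$ is Lipschitz for
$\Vert\cdot\Vert_B$, and uses the uniform continuity of the solutions for that
norm to see that the penalization terms vanish in the limit. For bounded
delays, more convenient weak norms, based on a primitive of $z$, are used by
J.~Zhou \cite{zhou} and by F.~de Feo, S.~Federico and A.~\'Swi\k{e}ch
\cite{dfs}, again for $H^1$ kernels. Weak norms can be avoided, at the price of
another notion of solution and of a variational principle: we refer to
D.~Tataru \cite{tataru}, to M.~Crandall and P.-L.~Lions \cite{cl6} and, for
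second-order equations, to S.~Tang and J.~Zhou \cite{tz}. For the parallel
theory on spaces of continuous paths, see M.~Gomoyunov \cite{gom}.

\smallskip

Our aim is to prove the theorem of \cite{ct}, for the same notion of solution,
by a more elementary argument. Let $P$ be the orthogonal projection of $L^2$
onto the combinations of $e^{-s},\dots,e^{-ns}$, where $n$ is so large that $A$
is within $\eps$ of such a combination. We double the variables with the single
penalization $\frac{\delta}{2}\log W$, where
\begin{equation}\label{defW}
W(\alpha_1,\alpha_2):=1+\Vert\alpha_1\Vert^2+\Vert\alpha_2\Vert^2
+\frac{\vert x_1-x_2\vert^2+\Vert P(z_1-z_2)\Vert^2}{\eps^2}.
\end{equation}
The range of $P$ is stable under differentiation, so one integration by parts
takes care of $\dot z$. The part of the memory that $P$ does not see is of
order $\eps$, and is absorbed by $\Vert\alpha_1\Vert^2+\Vert\alpha_2\Vert^2$.
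Finally, because of the logarithm, the test-functions contribute at most
$C\delta$ to the difference of the two viscosity inequalities, with $C$
independent of $\eps$ and $n$. The comparison proof thus needs no operator $B$,
no modulus of continuity of the solutions, no variational principle and no
study of the limit of the penalization terms. It also applies to every
$A\in L^2$ and to bounded, weakly sequentially semicontinuous sub- and
supersolutions.

\smallskip

The ingredients have precedents. Exponential polynomials are the classical tool
for reducing a delay equation to finite dimensions, exactly or approximately,
see S.~Federico and P.~Tankov \cite{ft} and the last section of \cite{ct}.
Comparing $v_1(\alpha_1)-v_2(\alpha_2)$ with an explicit, slowly growing
function of both variables is in the spirit of H.~Ishii \cite{ishii} and of
M.~Crandall, H.~Ishii and P.-L.~Lions \cite{cil}. The logarithm of a rescaled
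distance is also familiar from the estimates of G.~Crippa and C.~De Lellis
\cite{cdl} for flows. What we believe to be new is the combination \eqref{defW}
and the resulting comparison proof. The proof that $v$ is a solution is a
condensed form of classical arguments (see \cite{bcd,ct}). It is given in full,
and no result of \cite{ct} is assumed.

\smallskip

Section \ref{sec1} contains the assumptions and the continuity properties of
$v$, and section \ref{sec2} the dynamic programming principle. In section
\ref{sec3}, both viscosity inequalities for $v$ are deduced from one identity.
The comparison principle and the main theorem are proved in section \ref{sec4}.
Section \ref{sec5} gathers two remarks on the method.

\section{Assumptions and preliminaries}\label{sec1}

\subsection{The data}

We write $L^2$ and $H^1$ for $L^2(\R_+,\R^d)$ and $H^1(\R_+,\R^d)$. The inner
product and norm of $L^2$, as well as those of the product space
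$E=\R^d\times L^2$, are denoted by $\scal{\cdot}{\cdot}$ and $\Vert\cdot\Vert$.
The space $M_{k\times d}$ of $k\times d$ matrices carries the Euclidean norm.
Given a nonempty compact metric space $K$, the set $V$ consists of all
measurable maps from $\R_+$ to $K$. The following assumptions are in force
throughout.

\begin{itemize}
\item {\bf (H1)} $F:\R^d\times K\times\R^k\to\R^d$ is continuous and, for all
values of the arguments,
\[\vert F(x,u,m)-F(x',u,m')\vert\leq C_1(\vert x-x'\vert+\vert m-m'\vert).\]
\item {\bf (H2)} $A\in L^2(\R_+,M_{k\times d})$. We denote its norm by
$\Vert A\Vert$ and its rows by $A_1,\dots,A_k\in L^2$.
\item {\bf (H3)} $\lambda>0$, and $L:\R^d\times K\to\R$ is bounded and
continuous, with $\vert L(x,u)-L(x',u)\vert\leq C_2\vert x-x'\vert$ for all
$x,x',u$.
\end{itemize}

These are the assumptions of \cite[Theorem 2]{ct}, except that
$A\in H^1\cap L^1$ is required there. For $\alpha=(x,z)\in E$, $u\in K$ and
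$p\in\R^d$, we set
\[\begin{split}
\F(\alpha,u)&:=F\left(x,u,\int_0^{+\infty}A(s)z(s)ds\right),\\
H(\alpha,p)&:=\max_{u\in K}\{-L(x,u)-p\cdot\F(\alpha,u)\}.
\end{split}\]
The map $\F$ is Lipschitz in $\alpha$, uniformly in $u$, and
\begin{equation}\label{growth}
\vert\F(\alpha,u)\vert\leq C(1+\Vert\alpha\Vert).
\end{equation}
In particular $H$ is continuous. Here and below, $C$ stands for various
constants depending only on $F$ and $A$.

\subsection{The Cauchy problem}

The past $z$ enters \eqref{state} only through the function
\[m_z(t):=\int_0^{+\infty}A(t+s)z(s)ds,\qquad
\vert m_z(t)\vert\leq\Vert A\Vert\,\Vert z\Vert.\]
For $\tau>0$, we therefore introduce the seminorm
\[N_\tau(x,z):=\vert x\vert+\int_0^\tau\vert m_z(t)\vert dt.\]

\begin{prop}\label{cauchy}
For $\alpha\in E$ and $u\in V$, problem \eqref{state} has exactly one solution
$y_{\alpha,u}$ which is locally absolutely continuous on $[0,+\infty)$. For
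every $\tau>0$, there is a constant $C(\tau)$ such that, for all
$\alpha,\beta\in E$ and $u\in V$, one has a.e. on $[0,\tau]$:
\begin{equation}\label{traj}
\vert y_{\alpha,u}\vert+\vert\dot y_{\alpha,u}\vert
\leq C(\tau)(1+\Vert\alpha\Vert),\qquad
\vert y_{\alpha,u}-y_{\beta,u}\vert\leq C(\tau)N_\tau(\alpha-\beta).
\end{equation}
\end{prop}

\begin{proof}
Solutions on $[0,\tau]$ are the fixed points in $C^0([0,\tau],\R^d)$ of
\[\Gamma_\alpha y(t):=x+\int_0^t
F\left(y(s),u(s),m_z(s)+\int_0^sA(r)y(s-r)dr\right)ds.\]
Put $\vert y\vert_t:=\max_{[0,t]}\vert y\vert$. Since $A$ is integrable on
$(0,\tau)$, there is a constant $\kappa$, depending only on $F$, $A$ and
$\tau$, such that the integrand above is bounded by
$\kappa(1+\Vert z\Vert+\vert y\vert_s)$ and
\[\vert\Gamma_\alpha y-\Gamma_\beta\tilde y\vert_t\leq
\kappa N_\tau(\alpha-\beta)+\kappa\int_0^t\vert y-\tilde y\vert_s\,ds.\]
Taking $\beta=\alpha$, we see that the $n$-th iterate of $\Gamma_\alpha$ is
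$(\kappa\tau)^n/n!$-Lipschitz, so that $\Gamma_\alpha$ has a unique fixed
point. The two estimates then follow from Gronwall's lemma.
\end{proof}

\subsection{Continuity of the value function}

As in \cite{ct}, $\BUC(E,\R)$ is the space of bounded and uniformly continuous
functions on $E$, and $C^0(E_w,\R)$ that of weakly sequentially continuous
ones.

\begin{prop}\label{cont}
If $N_\tau(\alpha_n-\beta_n)\to0$ for every $\tau>0$, then
$v(\alpha_n)-v(\beta_n)\to0$. Moreover, $v\in\BUC(E,\R)\cap C^0(E_w,\R)$.
\end{prop}

\begin{proof}
We have $\vert v\vert\leq\Vert L\Vert_\infty/\lambda$. Splitting the cost at
time $\tau$ and using \eqref{traj}, we get
\[\lambda\vert v(\alpha)-v(\beta)\vert\leq
C_2C(\tau)N_\tau(\alpha-\beta)+2\Vert L\Vert_\infty e^{-\lambda\tau},\]
whence the first claim. If $(x_n,z_n)$ tends weakly to $0$, then $x_n\to0$ and
the functions $m_{z_n}$ are uniformly bounded and tend to $0$ pointwise, so
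that $N_\tau(x_n,z_n)\to0$. Thus $v(\alpha_n)-v(\beta_n)\to0$ whenever
$\alpha_n-\beta_n$ tends weakly to $0$, which gives both continuity properties.
\end{proof}

\section{Dynamic programming}\label{sec2}

For $\alpha\in E$ and $u\in V$, the state of the system at time $t\geq0$ is
\[\alpha_t=(x_t,z_t):=(y_{\alpha,u}(t),\,y_{\alpha,u}(t-\cdot))\in E.\]
We leave its dependence on $u$ implicit.

\begin{prop}\label{progd}
For all $\alpha\in E$ and $t\geq0$:
\begin{equation}\label{dpp}
v(\alpha)=\inf_{u\in V}\left\{\int_0^te^{-\lambda s}L(x_s,u(s))ds
+e^{-\lambda t}v(\alpha_t)\right\}.
\end{equation}
\end{prop}

\begin{proof}
Uniqueness in proposition \ref{cauchy} gives
\[J(\alpha,u)=\int_0^te^{-\lambda s}L(x_s,u(s))ds
+e^{-\lambda t}J(\alpha_t,u(t+\cdot)).\]
The integral and $\alpha_t$ only depend on the restriction of $u$ to $[0,t]$,
and $u(t+\cdot)\in V$ can be chosen independently of this restriction. It
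remains to take the infimum first over $u(t+\cdot)$, then over the restriction.
\end{proof}

\section{Viscosity solutions}\label{sec3}

\subsection{Preliminaries}

Equation \eqref{hjb} is set on the dense subspace
$E_0:=\{(z(0),z)\,:\,z\in H^1\}$ of $E$. We need two facts on trajectories.

\begin{lem}\label{flow}
\begin{enumerate}
\item For every neighbourhood $U$ of a point $\bar\alpha\in E$, there is $t>0$
such that $\alpha_s\in U$ whenever $\Vert\alpha-\bar\alpha\Vert\leq t$,
$s\in[0,t]$ and $u\in V$.
\item If $\alpha\in E_0$ and $u\in V$, then $\alpha_s\in E_0$ for all $s\geq0$.
For $\phi\in C^1(E,\R)$, the function $s\mapsto\phi(\alpha_s)$ is then locally
Lipschitz and, for a.e. $s$,
\[\frac{d}{ds}\phi(\alpha_s)=\nabla_x\phi(\alpha_s)\cdot\F(\alpha_s,u(s))
-\scal{D_z\phi(\alpha_s)}{\dot z_s},\]
where $\dot z_s$ is the derivative of the function $z_s\in H^1$.
\end{enumerate}
\end{lem}

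\begin{proof}
Let $y:=y_{\alpha,u}$ and $\bar\alpha=(\bar x,\bar z)$. If $z$ and $\bar z$ are
extended by $0$ to the negative half-line, then
$z_s=z(\cdot-s)+\mathbf{1}_{(0,s)}\,y(s-\cdot)$. By \eqref{traj}, for
$s\leq1$,
\[\Vert\alpha_s-\bar\alpha\Vert\leq\Vert\alpha-\bar\alpha\Vert
+\Vert\bar z(\cdot-s)-\bar z\Vert+C\sqrt{s}\,(1+\Vert\alpha\Vert).\]
Translations being continuous in $L^2$, the first claim follows.

If $\alpha\in E_0$, then $y$ has no jump at $0$, so it belongs to
$H^1((-\infty,\tau),\R^d)$ for every $\tau$. Hence $\alpha_s\in E_0$, the map
$s\mapsto\dot z_s=-\dot y(s-\cdot)$ is continuous with values in $L^2$, and
$z_t=z-\int_0^t\dot z_s\,ds$. The curve $s\mapsto\alpha_s$ is therefore locally
Lipschitz, with derivative $(\F(\alpha_s,u(s)),-\dot z_s)$ a.e., and the chain
rule applies.
\end{proof}

\subsection{The notion of solution}

The following definition is that of \cite{ct}, with the continuity requirements
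moved to the statements of the theorems.

\begin{defi}\label{defvisc}
A function $f:E\to\R$ is a viscosity subsolution of \eqref{hjb} if
\begin{equation}\label{sub}
\lambda f(\bar\alpha)+H(\bar\alpha,\nabla_x\phi(\bar\alpha))
+\liminf_{E_0\ni(x,z)\to\bar\alpha}\scal{D_z\phi(x,z)}{\dot z}\leq0
\end{equation}
whenever $\phi\in C^1(E,\R)$ and $\bar\alpha\in E$ is a local maximum point of
$f-\phi$. It is a viscosity supersolution if
\begin{equation}\label{super}
\lambda f(\bar\alpha)+H(\bar\alpha,\nabla_x\phi(\bar\alpha))
+\limsup_{E_0\ni(x,z)\to\bar\alpha}\scal{D_z\phi(x,z)}{\dot z}\geq0
\end{equation}
whenever $\phi\in C^1(E,\R)$ and $\bar\alpha\in E$ is a local minimum point of
$f-\phi$. It is a viscosity solution if it has both properties.
\end{defi}

Local extrema and limits refer to the norm of $E$, and the limits may be
infinite. When $\bar\alpha\in E_0$, it does not matter whether
$(x,z)=\bar\alpha$ is allowed in these limits, since
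$\scal{D_z\phi(x,z)}{\dot z}$ is continuous along every line of $E_0$.

\subsection{The value function solves the equation}

\begin{prop}\label{vvisc}
The value function $v$ is a viscosity solution of \eqref{hjb}.
\end{prop}

\begin{proof}
Let $\phi\in C^1(E,\R)$ and $\psi:=\phi-v$. For $\alpha=(x,z)\in E_0$ and
$u\in K$, set
\[G(\alpha,u):=\lambda\phi(\alpha)-L(x,u)
-\nabla_x\phi(\alpha)\cdot\F(\alpha,u)+\scal{D_z\phi(\alpha)}{\dot z}.\]
By the second part of lemma \ref{flow}, for $\alpha\in E_0$, $u\in V$ and
$t>0$,
\[\phi(\alpha)=\int_0^te^{-\lambda s}\big(G(\alpha_s,u(s))+L(x_s,u(s))\big)ds
+e^{-\lambda t}\phi(\alpha_t).\]
Subtracting \eqref{dpp}, we obtain
\begin{equation}\label{ident}
\psi(\alpha)=\sup_{u\in V}\left\{\int_0^te^{-\lambda s}G(\alpha_s,u(s))ds
+e^{-\lambda t}\psi(\alpha_t)\right\},\quad\forall\alpha\in E_0.
\end{equation}
Let $\bar\alpha$ be a local extremum point of $v-\phi$. Adding a constant to
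$\phi$, we may assume that $\psi(\bar\alpha)=0$.

\smallskip

Suppose that $\bar\alpha$ is a local maximum point and that \eqref{sub} fails.
Choose $\bar u\in K$ achieving the maximum in
$H(\bar\alpha,\nabla_x\phi(\bar\alpha))$. There are $\eta>0$ and a
neighbourhood $U$ of $\bar\alpha$ such that $\psi\geq0$ and
$G(\cdot,\bar u)\geq\eta$ on $U\cap E_0$. Take $t$ as in the first part of
lemma \ref{flow}. Using the constant control $\bar u$ in \eqref{ident}, we get
\[\psi(\alpha)\geq\eta\int_0^te^{-\lambda s}ds
\quad\mbox{ for all }\alpha\in E_0
\mbox{ with }\Vert\alpha-\bar\alpha\Vert\leq t.\]
Since $\psi$ is continuous and $E_0$ is dense, this contradicts
$\psi(\bar\alpha)=0$.

\smallskip

Suppose now that $\bar\alpha$ is a local minimum point and that \eqref{super}
fails. Since $H$ is continuous, there are $\eta>0$ and a neighbourhood $U$ of
$\bar\alpha$ such that $\psi\leq0$ and $\max_{u\in K}G(\cdot,u)\leq-\eta$ on
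$U\cap E_0$. With $t$ chosen in the same way, \eqref{ident} gives
$\psi(\alpha)\leq-\eta\int_0^te^{-\lambda s}ds$ for all $\alpha\in E_0$ with
$\Vert\alpha-\bar\alpha\Vert\leq t$, which is again a contradiction.
\end{proof}

\section{Comparison and uniqueness}\label{sec4}

\subsection{Preliminaries}

We shall use the integration by parts formula
\begin{equation}\label{ipp}
\scal{g}{\dot z}=-g(0)\cdot z(0)-\scal{\dot g}{z},\qquad
\scal{z}{\dot z}=-\frac12\vert z(0)\vert^2,\qquad g,z\in H^1,
\end{equation}
and the following consequence of the Weierstrass theorem.

\begin{lem}\label{proj}
For every $\eps>0$, there is a finite-dimensional subspace $X$ of $H^1$, stable
under differentiation, such that the orthogonal projection $P$ of $L^2$ onto
$X$ satisfies
\begin{equation}\label{memory}
\left\vert\int_0^{+\infty}A(s)z(s)ds\right\vert
\leq\Vert A\Vert\,\Vert Pz\Vert+\eps\Vert z\Vert,\quad\forall z\in L^2.
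\end{equation}
\end{lem}

\begin{proof}
The space $X_n$ of the functions $\sum_{j=1}^nb_je^{-js}$, $b_j\in\R^d$, is
contained in $H^1$ and stable under differentiation. The union of these spaces
is dense in $L^2$: it is the image of the polynomials under
$q\mapsto e^{-s}q(e^{-s})$, which is an isometry of $L^2((0,1),r\,dr;\R^d)$
onto $L^2$. We may thus take $X=X_n$ with
$\sum_i\Vert A_i-PA_i\Vert^2\leq\eps^2$, and \eqref{memory} follows from
$\scal{A_i}{z}=\scal{A_i}{Pz}+\scal{A_i-PA_i}{z}$.
\end{proof}

\subsection{The comparison principle}

\begin{thm}\label{compa}
Under {\bf (H1)}, {\bf (H2)} and {\bf (H3)}, let $v_1$ be a bounded, weakly
sequentially upper semicontinuous viscosity subsolution of \eqref{hjb}, and let
$v_2$ be a bounded, weakly sequentially lower semicontinuous viscosity
supersolution. Then $v_1\leq v_2$ on $E$.
\end{thm}

\begin{proof}
Fix $\eps,\delta>0$, take $X$ and $P$ as in lemma \ref{proj}, define $W$ by
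\eqref{defW} and set
\[\Phi(\alpha_1,\alpha_2):=v_1(\alpha_1)-v_2(\alpha_2)
-\frac{\delta}{2}\log W(\alpha_1,\alpha_2),\qquad
M:=\Vert v_1\Vert_\infty+\Vert v_2\Vert_\infty.\]
On the set $\{\Phi\geq\Phi(0,0)\}$, one has $\sqrt{W}\leq e^{2M/\delta}$, so
this set is bounded. Since $W$ is convex and continuous, $\Phi$ is weakly
sequentially upper semicontinuous, and therefore attains its maximum. From now
on, $(\alpha_1,\alpha_2)$ is a maximum point, $\alpha_i=(x_i,z_i)$, and
\[\xi:=\frac{x_1-x_2}{\eps},\quad w:=\frac{P(z_1-z_2)}{\eps}\in X,\quad
R:=\sqrt{W(\alpha_1,\alpha_2)}\leq e^{2M/\delta}.\]
With these notations,
\begin{equation}\label{defR}
R^2=1+\Vert\alpha_1\Vert^2+\Vert\alpha_2\Vert^2+\vert\xi\vert^2+\Vert w\Vert^2.
\end{equation}

\medskip

\noindent{\bf Step 1}: the viscosity inequalities.

\smallskip

Let $\phi_1:=\frac{\delta}{2}\log W(\cdot,\alpha_2)$ and
$\phi_2:=-\frac{\delta}{2}\log W(\alpha_1,\cdot)$. These functions are of class
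$C^1$, $v_1-\phi_1$ is maximal at $\alpha_1$, and $v_2-\phi_2$ is minimal at
$\alpha_2$. For $\alpha=(x,z)\in E_0$ and $g:=\eps^{-2}P(z-z_2)$, \eqref{ipp}
gives
\[\scal{D_z\phi_1(\alpha)}{\dot z}
=\frac{\delta\,\scal{g+z}{\dot z}}{W(\alpha,\alpha_2)}
=-\frac{\delta}{W(\alpha,\alpha_2)}
\left(g(0)\cdot x+\scal{\dot g}{z}+\frac{\vert x\vert^2}{2}\right).\]
As $\alpha\to\alpha_1$, $g$ tends to $w/\eps$ in the finite-dimensional space
$X$, hence in $H^1$. The lower limit in \eqref{sub} is therefore a limit, which
we call $\ell_1$. The same computation for $\phi_2$ shows that the upper limit
in \eqref{super} is a limit $\ell_2$. Setting $p_i:=\nabla_x\phi_i(\alpha_i)$,
we find
\begin{align*}
p_1&=\frac{\delta}{R^2}\left(\frac{\xi}{\eps}+x_1\right),&
\ell_1&=-\frac{\delta}{R^2}\left(\frac{w(0)\cdot x_1+\scal{\dot w}{z_1}}{\eps}
+\frac{\vert x_1\vert^2}{2}\right),\\
p_2&=\frac{\delta}{R^2}\left(\frac{\xi}{\eps}-x_2\right),&
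\ell_2&=-\frac{\delta}{R^2}\left(\frac{w(0)\cdot x_2+\scal{\dot w}{z_2}}{\eps}
-\frac{\vert x_2\vert^2}{2}\right),
\end{align*}
and \eqref{sub} and \eqref{super} yield
\begin{equation}\label{diff}
\lambda\big(v_1(\alpha_1)-v_2(\alpha_2)\big)\leq
(\ell_2-\ell_1)+\big(H(\alpha_2,p_2)-H(\alpha_1,p_1)\big).
\end{equation}

\medskip

\noindent{\bf Step 2}: estimate of the right-hand side.

\smallskip

Since $\dot w\in X$, we have
$\eps^{-1}\scal{\dot w}{z_1-z_2}=\scal{\dot w}{w}=-\frac12\vert w(0)\vert^2$.
Using $w(0)\cdot\xi-\frac12\vert w(0)\vert^2\leq\frac12\vert\xi\vert^2$ and
\eqref{defR}, we deduce
\begin{equation}\label{transport}
\ell_2-\ell_1=\frac{\delta}{R^2}\left(w(0)\cdot\xi-\frac{\vert w(0)\vert^2}{2}
+\frac{\vert x_1\vert^2+\vert x_2\vert^2}{2}\right)\leq\frac{\delta}{2}.
\end{equation}
Next, let $u\in K$ and $\F_i:=\F(\alpha_i,u)$. By \eqref{growth},
$\vert\F_i\vert\leq CR$. By {\bf (H1)} and \eqref{memory},
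\[\frac{\vert\F_1-\F_2\vert}{\eps}\leq
C_1\big(\vert\xi\vert+\Vert A\Vert\,\Vert w\Vert+\Vert z_1-z_2\Vert\big)
\leq CR.\]
Consequently,
\[p_1\cdot\F_1-p_2\cdot\F_2=\frac{\delta}{R^2}
\left(\xi\cdot\frac{\F_1-\F_2}{\eps}+x_1\cdot\F_1+x_2\cdot\F_2\right)
\leq C\delta.\]
We also have $L(x_1,u)-L(x_2,u)\leq C_2\eps\vert\xi\vert\leq C_2\eps R$. As $u$
is arbitrary,
\begin{equation}\label{ham}
H(\alpha_2,p_2)-H(\alpha_1,p_1)\leq C\delta+C_2\,\eps\,e^{2M/\delta},
\end{equation}
where $C$ does not depend on $\eps$, $\delta$ or $X$.

\medskip

\noindent{\bf Step 3}: conclusion.

\smallskip

For every $\alpha\in E$, we have
$\Phi(\alpha,\alpha)\leq\Phi(\alpha_1,\alpha_2)\leq
v_1(\alpha_1)-v_2(\alpha_2)$. Together with \eqref{diff}, \eqref{transport} and
\eqref{ham}, this gives
\[v_1(\alpha)-v_2(\alpha)\leq
\frac{\delta}{2}\log\big(1+2\Vert\alpha\Vert^2\big)
+\frac{1}{\lambda}\left(C\delta+C_2\,\eps\,e^{2M/\delta}\right).\]
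Letting $\eps\to0$ and then $\delta\to0$, we get $v_1(\alpha)\leq v_2(\alpha)$.
\end{proof}

\subsection{Characterization of the value function}\label{charac}

The theorem of \cite{ct} also asserts that $v$ belongs to a space
$\BUC(E_B,\R)$, which we now recall. The operator $T(b,g):=(b-g(0),-\dot g)$,
with domain $\R^d\times H^1$, is closed and densely defined in $E$. By von
Neumann's theorem on such operators, $I+T^*T$ has a bounded inverse $B$ defined
on all of $E$. One sets $\Vert\alpha\Vert_B^2:=\scal{B\alpha}{\alpha}$, and
$\BUC(E_B,\R)$ is the space of bounded functions on $E$ which are uniformly
continuous for this norm.

\begin{thm}\label{main}
Under {\bf (H1)}, {\bf (H2)} and {\bf (H3)}, the value function $v$ is the
unique bounded and weakly sequentially continuous viscosity solution of
\eqref{hjb}, and it is uniformly continuous on $E$. If moreover
$A\in H^1(\R_+,M_{k\times d})$, then $v\in\BUC(E_B,\R)$, so that $v$ is the
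unique viscosity solution of \eqref{hjb} in $\BUC(E_B,\R)\cap C^0(E_w,\R)$.
\end{thm}

\begin{proof}
The first assertion follows from propositions \ref{cont} and \ref{vvisc} and
theorem \ref{compa}. For the second one, by proposition \ref{cont}, it is
enough to bound each $N_\tau$ by a multiple of $\Vert\cdot\Vert_B$.

Let $\alpha=(x,z)\in E$ and $\beta:=B\alpha$. For every
$\gamma=(b,g)\in\R^d\times H^1$, we have
$\scal{\alpha}{\gamma}=\scal{\beta}{\gamma}+\scal{T\beta}{T\gamma}$. The choice
$\gamma=\beta$ gives
$\Vert\alpha\Vert_B^2=\Vert\beta\Vert^2+\Vert T\beta\Vert^2$. Since
$\vert g(0)\vert\leq\Vert g\Vert_{H^1}$ by \eqref{ipp}, the Cauchy-Schwarz
inequality yields
\[\vert\scal{\alpha}{\gamma}\vert\leq
\Vert\alpha\Vert_B\big(\Vert\gamma\Vert^2+\Vert T\gamma\Vert^2\big)^{1/2}
\leq C\Vert\alpha\Vert_B\big(\vert b\vert+\Vert g\Vert_{H^1}\big).\]
Taking $\gamma=(x,0)$ and then $\gamma=(0,A_i(t+\cdot))$, we obtain
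$\vert x\vert+\vert m_z(t)\vert\leq C\Vert\alpha\Vert_B$ for all $t\geq0$.
Hence $N_\tau(\alpha)\leq C(1+\tau)\Vert\alpha\Vert_B$.
\end{proof}

Theorems \ref{compa} and \ref{main} contain, respectively, Theorems 1 and 2 of
\cite{ct}.

\section{Concluding remarks}\label{sec5}

\subsection{Link with finite-dimensional reduction}

If the rows of $A$ belong to a finite-dimensional subspace of $H^1$ which is
stable under differentiation, then \eqref{memory} holds without its last term,
and one projection serves for every $\eps$. This is the situation in which the
control problem reduces to finite dimensions, see \cite{ft}. For a general
kernel, the projection depends on $\eps$, but it only appears in the
test-function. Neither the equation nor its solutions are approximated, which
is why no stability theorem and no rate of approximation of $A$ are needed.

\subsection{Other Hamiltonians}

The form of $H$ enters the proof of theorem \ref{compa} only through
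\eqref{ham}. The theorem therefore holds for any $H:E\times\R^d\to\R$, convex
in $p$ or not, such that for some $A\in L^2(\R_+,M_{k\times d})$ and some
constant $\Lambda$,
\[\begin{split}
\vert H(\alpha,p)-H(\alpha,q)\vert
&\leq\Lambda(1+\Vert\alpha\Vert)\vert p-q\vert,\\
\vert H(\alpha_1,p)-H(\alpha_2,p)\vert
&\leq\Lambda(1+\vert p\vert)
\big(\vert x_1-x_2\vert+\vert m_{z_1-z_2}(0)\vert\big).
\end{split}\]
Indeed, comparing each $H(\alpha_i,p_i)$ with $H(\alpha_i,q)$, where
$q:=\delta\xi/(\eps R^2)$, and using \eqref{memory}, one bounds the left-hand
side of \eqref{ham} by $C\Lambda(\delta+\eps R)$. The rest of the proof is
unchanged.

\end{document}
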